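\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\title{The Condition Number of Differentiable Games in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ibrahim, Azizian, Gidel and Mitliagkas proved a linear lower bound for convex-concave games in terms of a condition number $\kappa$ that stays finite without strong convexity. Their black box bound uses an infinite-dimensional game, and they left open whether it holds in finite dimension. We answer this question up to constant factors in the exponent. Suppose that each player has $d$ parameters, and that the curvature of each player's own objective varies in a band of relative width $\tau$, with $1/d\le\tau\le1$. Then the optimal rate of convergence is $\exp(-\Theta(1/\kappa_d))$, where $\kappa_d=\min\{\kappa,\sqrt{d\tau}\}$. The infinite-dimensional bound therefore survives exactly when $d$ is at least of order $\kappa^2/\tau$. Our lower bound holds for all randomised first-order methods and any number of iterations. It is matched by a deterministic quasi-Newton method whose query complexity does not depend on the size of the coupling between the players. For strongly-convex-strongly-concave games, the result extends to $\tau\le d/\log^2d$.
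\end{abstract}

\section{Introduction}
Min-max problems appear in the training of generative models \citep{goodfellow}, in imaging \citep{chambolle}, and wherever a constraint is handled with a multiplier. On many of them, gradient methods converge linearly: the distance to the solution after $t$ steps is of order $\rho^t$ for some $\rho<1$. A lower bound on $\rho$ tells us when to stop looking for faster methods, and identifies the features of a game that make it hard.

\citet{ibrahim} obtained such a bound by adapting the domino argument of \citet{nesterov}. If the two players have curvatures $\mu_1,\mu_2$, and the singular values of the coupling lie in $[\mu_{12},L_{12}]$, their Theorem~3 gives, for methods satisfying a linear span assumption,
\begin{equation}\label{eq:source}
\rho\ge1-\frac{2}{\kappa+1},\qquad \kappa=\sqrt{\frac{L_{12}^2+\mu_1\mu_2}{\mu_{12}^2+\mu_1\mu_2}}.
\end{equation}
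Unlike earlier bounds, this one holds for any number of steps, so it is a statement about rates. The price is that the game lives in $\ell_2$. The authors point this out, and express the hope that the bound remains true in finite dimension.

There is an immediate obstacle. Their games are quadratic, and a quadratic game with $d$ parameters per player is determined by $2d+1$ gradients. To resist a general method for longer, the Jacobian must vary from point to point, and the block spectral bounds limit how it can vary. \emph{When the dimension is fixed and the number of iterations is not, what is the condition number of a game?}

The answer involves a quantity that is absent from eq.~\ref{eq:source}: the width $\tau$ of the band in which each player's own curvature lies, measured in units of the denominator $\sqrt{\mu_{12}^2+\mu_1\mu_2}$. Our contributions, for the range of parameters given in Section~\ref{sec:prelim} and $\tau\le d/\log^2d$, are the following.
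\begin{enumerate}
\item We nest random dominoes at geometrically decreasing scales, all in the same finite-dimensional space. This shows that every randomised first-order method needs, asymptotically, $\Omega(\min\{\kappa,\sqrt{d\tau}\})$ queries for each halving of the error.
\item We show that this bound cannot be improved. A deterministic method reaches error $\epsilon$ with $O(d+\sqrt{d\tau}\log(1/\epsilon))$ gradients, however large $L_{12}$ is. It needs no modulus of continuity for the Jacobian.
\item We obtain the condition number $\kappa_d=\min\{\kappa,\sqrt{d\tau}\}$ and, for all $\epsilon\le\min\{\kappa,d\}^{-2}$, the iteration complexity
\[
\Theta\Big(\min\Big\{\kappa\log\frac1\epsilon,\ \ d+\sqrt{d\tau}\,\log\frac1\epsilon\Big\}\Big).
\]
\end{enumerate}
For example, let both curvatures lie in $[\mu,2\mu]$ and let $\mu_{12}=0$. Extragradient and cutting planes need $O(\kappa)$ and $O(d)$ queries per halving, which suggests that the dimension stops mattering at $d\approx\kappa$. The true cost is $\Theta(\min\{\kappa,\sqrt d\})$, and the transition is at $d\approx\kappa^2$.

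Section~\ref{sec:prelim} fixes the setting, so that earlier work can be discussed in the same notation in Section~\ref{sec:background}. Section~\ref{sec:lower} presents the lower bounds, and Section~\ref{sec:upper} the matching method and the resulting condition number. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Balls are closed and logarithms are natural. The letters $c$ and $C$ denote positive universal constants that may change from line to line. The constants in $O$, $\Omega$ and $\Theta$ are universal too.

\subsection{Games with block spectral bounds}
We consider $\min_x\max_yf(x,y)$, with $w=(x,y)\in\R^d\times\R^d$ and vector field $v=(\nabla_xf,-\nabla_yf)$.

\begin{definition}[Problem class]
Given nonnegative $\mu,\delta,\mu_{12},L_{12}$, the class $\cG_d$ consists of the $C^2$ functions $f$ such that, at every point,
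\begin{equation}\label{eq:class}
\mu I\preceq\nabla^2_{xx}f\preceq(\mu+\delta)I,\qquad
\mu I\preceq-\nabla^2_{yy}f\preceq(\mu+\delta)I,\qquad
\mu_{12}^2I\preceq\nabla^2_{xy}f\,(\nabla^2_{xy}f)^\top\preceq L_{12}^2I.
\end{equation}
We assume that $\gamma=\sqrt{\mu^2+\mu_{12}^2}$ is positive, and set
\[
\kappa=\frac{\sqrt{\mu^2+L_{12}^2}}{\gamma},\qquad \tau=\frac\delta\gamma,\qquad \kappa_d=\min\{\kappa,\sqrt{d\tau}\}.
\]
\end{definition}

These are the block spectral bounds of \citet{ibrahim}, imposed pointwise, and $\kappa$ is their condition number. If the players have different curvature ranges $[\mu_i,L_i]$ with $\mu_1/L_1=\mu_2/L_2$, a substitution $(x,y)\mapsto(sx,y/s)$ gives eq.~\ref{eq:class} with $\mu=\sqrt{\mu_1\mu_2}$ and $\mu+\delta=\sqrt{L_1L_2}$, and does not change rates. When $\delta=0$, the function $f-\frac\mu2(|x|^2-|y|^2)$ is affine in each variable, so every game in the class is quadratic.

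Throughout the paper, we assume that
\begin{equation}\label{eq:standing}
d\ge20,\quad \kappa\ge10,\quad \tau\ge1/d,\quad\text{and either}\quad \tau\le1\quad\text{or}\quad(\mu_{12}=0\text{ and }\delta\le L_{12}).
\end{equation}
The first alternative describes a neighbourhood of the games behind eq.~\ref{eq:source}. It includes nearly bilinear games, for which $\mu=0$. The second describes strongly-convex-strongly-concave games in which the coupling is the dominant term. Every $f\in\cG_d$ has a unique saddle point $w^*$ (Appendix~\ref{app:basic}).

\subsection{Methods and rates}
A \emph{first-order method} produces points $w_1,w_2,\dots$, where $w_t$ is a measurable function of a random seed and of the values and gradients of $f$ at $w_1,\dots,w_{t-1}$. The method knows the parameters of the class. We make no span or stationarity assumption. The optimal error, rate and iteration complexity are
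\[
\cE_t=\inf_{\text{methods}}\ \sup_{f\in\cG_d,\ |w^*|\le1}\EV|w_t-w^*|,\qquad
\rho=\limsup_{t\to\infty}\cE_t^{1/t},\qquad
T(\epsilon)=\min\{t:\cE_t\le\epsilon\}.
\]
The dimension stays fixed as $t$ grows.

\section{Background}\label{sec:background}
\subsection{Existing bounds for min-max problems}
In unrestricted dimension, the picture is now quite complete. \citet{zhang} gave a lower bound involving the smoothness of each player, and \citet{azizian} matched eq.~\ref{eq:source} on bilinear games. \citet{kovalev} treated bilinear coupling with a lower bound on its singular values. \citet{podlipnova} determined the complexity of strongly-convex-strongly-concave games with nonlinear coupling, including for randomised methods. The black box lower bounds in this line of work let the dimension grow with the number of iterations.

Spectral arguments do give rates in fixed dimension. These include the $p$-SCLI framework of \citet{arjevani} and its extension to games by \citet{ibrahim}. They apply to stationary or oblivious methods, and so do not cover a method that learns the Jacobian as it runs.

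Such methods can be faster. For $\mu>0$, the centre of gravity method \citep{levin,newman} needs asymptotically $O(d)$ queries per halving. When the Jacobian is Lipschitz, the quasi-Newton method of \citet{jiang} converges superlinearly. Block spectral bounds do not control that Lipschitz constant, so the latter result gives no improved rate on $\cG_d$.

\subsection{Lower bound techniques in finite dimension}
\textbf{Nested instances.} The closest earlier result is due to \citet[Section~7.2]{ny}. For deterministic minimisation of a smooth strongly convex function with condition number $Q$, they prove a lower bound of order $(k/\log k)\log(1/\epsilon)$, where $k=\min\{d,\sqrt Q\}$. We borrow from them the idea of placing a new hard problem in a ball that the method has not yet visited. For recent work on convex minimisation across dimensions, see \citet{alldim}. Applied to one player of a game, such bounds only see $Q=1+\delta/\mu$. When $\delta\le\mu$, they give a constant number of queries per halving, whatever the coupling is.

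\textbf{Hidden random matrices.} Lower bounds for randomised matrix-vector algorithms rest on the fact that the unexplored part of an invariant random matrix is still random \citep{braverman}. For a single linear system, \citet{derezinski} proved the bound $\Omega(\kappa\log(1/\epsilon))$; see also \citet{shamir} and \citet{chen}. Lemma~\ref{lem:domino} below is a result of this kind. We prove it from scratch, because we need it for a particular matrix and for a number of products proportional to the dimension. No bound for a single quadratic can extend past $O(d)$ queries.

\section{Lower Bounds from Nested Dominoes}\label{sec:lower}
\subsection{A first lower bound from one quadratic game}
The coupling matrix of \citet{ibrahim} is a linear combination of the identity and a shift on $\ell_2$. We replace the shift with a random unitary matrix $U$. The solution of the game is then a multiple of $(I-\chi U)^{-1}b=\sum_{i\ge0}\chi^iU^ib$ in each block, for some $\chi\in(0,1)$ and a fixed unit vector $b$.

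\begin{lemma}[Random domino]\label{lem:domino}
Let $U$ be Haar distributed on the unitary group of $\CC^N$, let $b$ be a fixed unit vector, and let $\chi\in(0,1)$. An adaptive, possibly randomised algorithm computes $j\le N-2$ products with $U$ or $U^*$. Let $V$ be the complex span of the vectors it submits to $U$ and of the answers it receives from $U^*$. Then
\[
\EV\log\dist\big((I-\chi U)^{-1}b,\,V\big)\ \ge\ -\frac{j}{N-j-1}\Big(1+N\log\frac1\chi\Big).
\]
\end{lemma}

\begin{prop}[Short horizons]\label{prop:short}
Let $n=\min\{\kappa,d\}$. For $1\le t\le d/24$, we have $\cE_t\ge n^{-1}e^{-180t/n}$.
\end{prop}

The proofs are in Appendices~\ref{app:domino} and~\ref{app:short}. Proposition~\ref{prop:short} recovers the order of eq.~\ref{eq:source} for a limited number of steps. It says nothing about $\rho$, and it makes no use of $\tau$.

\subsection{A lower bound for any number of iterations}
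\begin{thm}\label{thm:lower}
Let $n=\min\{\kappa,\sqrt{d\tau},d/\log d\}$. For every $t\ge1$, there is a random $C^\infty$ game in $\cG_d$ with $|w^*|\le1$ on which every first-order method satisfies
\[
\min_{i\le t}|w_i-w^*|\ \ge\ \exp\Big(-C\,\frac{t+d}{n}\Big)
\]
with probability at least $1/2$. In particular, $\cE_t\ge\exp(-C(t+d)/n)$ and $\rho\ge e^{-C/n}$.
\end{thm}

The proof is in Appendices~\ref{app:level} and~\ref{app:nest}. The square root arises as follows; take $\gamma=1$. A domino with condition number of order $n$ differs from a fixed reference game by a coupling of norm of order $n$. We switch this coupling on gradually, as a function of $\log|w|$. If the transition takes place while the radius shrinks by a factor $e^{-m}$, it perturbs each player's own curvature by $O(n/m)$. We therefore need $m\gtrsim n/\tau$. Close to the new saddle point, we switch the coupling off in the same way. The game then equals the reference game again, and we can insert an independent domino.

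Each level holds the method back for $\Omega(d)$ queries. In exchange, the logarithm of the radius drops by $O(d/n)$ because of the method's progress, and by $O(n/\tau)$ because of the transitions. The transitions cost no more than the progress as long as $n\le\sqrt{d\tau}$.

The number of levels in Theorem~\ref{thm:lower} depends on $t$. With infinitely many levels, we get one random game that is hard at all times, and lose second derivatives at a single point.

\begin{cor}[One game for all horizons]\label{cor:single}
With $n$ as in Theorem~\ref{thm:lower}, there is a random convex-concave function with Lipschitz gradient, which is $C^\infty$ and satisfies eq.~\ref{eq:class} away from its saddle point $w^*$, such that every first-order method satisfies $\liminf_{t}|w_t-w^*|^{1/t}\ge e^{-C/n}$ almost surely.
\end{cor}

\section{A Matching Method and the Condition Number in Dimension $d$}\label{sec:upper}
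\subsection{The coupling can only change slowly}
One might hope to improve Theorem~\ref{thm:lower} by switching between dominoes more quickly. The next lemma rules this out.

\begin{lemma}[Approximate linearity]\label{lem:flat}
Let $D\ge40$, and let $G:\R^D\to\R^D$ be a Lipschitz map such that $0\le\ip{G(u)-G(w)}{u-w}\le\tau|u-w|^2$ for all $u,w$. For every ball of radius $\varrho$, there is a skew-symmetric matrix $\bar B$ such that all distinct $u,w$ in the ball satisfy
\[
|G(u)-G(w)-\bar B(u-w)|\ \le\ 12\,\tau\,|u-w|\,\log\frac{D\varrho}{|u-w|}.
\]
\end{lemma}

The Lipschitz constant of $G$ does not appear in the bound. This is a rigidity estimate of Korn type. Logarithmic drift of this kind goes back to the work of \citet{john} on near-isometries, for which \citet{kalton} obtained a logarithmic dependence on the dimension. Appendix~\ref{app:flat} gives a short direct proof. Applied to $G(w)=v(w)-\mu w$ with $\gamma=1$, the lemma says that one matrix describes the game across $m\ge\log d$ dyadic scales, up to an error $O(\tau m)$.

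\subsection{Extragradient with an occasionally refreshed Jacobian}
Normalise $\gamma=1$, and let $D=2d$, $m=\lceil\sqrt{d/\tau}\,\rceil$ and $\ell=1000\tau m$. A \emph{phase} starts from the guarantee $|w^*|\le1$ and returns a point within $2^{-m}$ of $w^*$. Between phases, we translate and rescale the game.

\begin{enumerate}
\item Query $v$ at $0$ and at the coordinate vectors $e_1,\dots,e_D$. Let $B$ be the skew-symmetric part of the matrix with columns $v(e_i)-v(0)$. Set $z=0$.
\item For $R=1,\frac12,\dots,2^{1-m}$, define $\Phi(u)=v(u)+(u-z)/8$, set $w=z$, and repeat the following until $\lceil32\ell\rceil$ steps have been accepted. Then set $z=w$.
\begin{enumerate}
\item Compute $s=-(\ell I+B)^{-1}\Phi(w)$ and $g=\Phi(w+s)-\Phi(w)-Bs$.
\item If $|g|\le\frac\ell2\max\{|s|,R/\ell\}$, \emph{accept}, and replace $w$ with $w-\Phi(w+s)/\ell$.
\item Otherwise \emph{reject}, and replace $B$ with $B+\dfrac\ell4\,\dfrac{gs^\top-sg^\top}{|g|\,|s|}$.
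\end{enumerate}
\item Return $z$.
\end{enumerate}

The components are known. Accepted steps are hybrid proximal extragradient steps \citep{solodov}. The correction after a rejected step is in the spirit of \citet{broyden}, and \citet{jiang} combine the two in a similar way. Reusing a Jacobian for many steps goes back to \citet{shamanskii}; see also \citet{doikov}. What is new here is the analysis, in which Lemma~\ref{lem:flat} replaces the continuity of the Jacobian.

\begin{thm}\label{thm:upper}
Let $\epsilon\le1/2$. Deterministic methods find a point within $\epsilon$ of $w^*$, for every $f\in\cG_d$ with $|w^*|\le1$, using at most
\begin{enumerate}
\item[(i)] $C\big(d+\sqrt{d\tau}\log(1/\epsilon)\big)$ gradients, if $\tau\le d/\log^2d$;
\item[(ii)] $C\kappa\log(1/\epsilon)$ gradients;
\item[(iii)] $Cd\log(\kappa/\epsilon)$ gradients, if $\mu_{12}=0$.
\end{enumerate}
\end{thm}

Part (i) is achieved by the method above. Parts (ii) and (iii) are the familiar guarantees of restarted extragradient and of cutting planes, which we include for completeness. The proof is in Appendix~\ref{app:upper}.

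\subsection{The condition number}
\begin{cor}[Iteration complexity]\label{cor:main}
Suppose that $\tau\le d/\log^2d$, which holds in particular when $\tau\le1$. Then $\log(1/\rho)=\Theta(1/\kappa_d)$. For every $\epsilon\le\min\{\kappa,d\}^{-2}$,
\[
T(\epsilon)=\Theta\Big(\min\Big\{\kappa\log\frac1\epsilon,\ \ d+\sqrt{d\tau}\,\log\frac1\epsilon\Big\}\Big).
\]
Both statements also hold if only deterministic methods are allowed.
\end{cor}

See Appendix~\ref{app:complexity} for the proof. In this range, the rate $1-\Theta(1/\kappa)$ of eq.~\ref{eq:source} is the optimal rate in dimension $d$ if and only if $d=\Omega(\kappa^2/\tau)$. Any fixed amount of variation in the curvature, however small, therefore restores the domino bound in a large enough finite dimension. Below that dimension, increasing $L_{12}$ does not make the game asymptotically harder. This concerns high accuracy: the term $\sqrt{d\tau}\log(1/\epsilon)$ overtakes $d$ only when $\log(1/\epsilon)\ge\sqrt{d/\tau}$. Table~\ref{table} lists the main cases.

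\begin{table}[h]
\centering
\caption{Order of $1/\log(1/\rho)$, the number of queries per constant factor of accuracy, under eq.~\ref{eq:standing}}\label{table}
\begin{tabular}{@{}ll@{}}
\toprule
Games & Order\\
\midrule
$\mu=0$ and $\delta\le\mu_{12}$ (nearly bilinear) & $\min\{L_{12}/\mu_{12},\ \sqrt{d\delta/\mu_{12}}\}$\\
$\mu_{12}=0$ and $\delta/\mu\le d/\log^2d$ & $\min\{L_{12}/\mu,\ \sqrt{d\delta/\mu}\}$\\
$\mu_{12}=0$ and $\delta/\mu>d/\log^2d$ & between $\min\{\kappa,d/\log d\}$ and $\min\{\kappa,d\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We have determined how much of the domino bound for games survives in a fixed dimension. The condition number $\kappa$ must be replaced with $\min\{\kappa,\sqrt{d\tau}\}$. Both the lower and the upper bound come from one fact: the freedom in the players' own curvatures sets the speed at which their coupling can change from one scale to the next.

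Several questions remain. Our bounds match up to a universal constant in the exponent, which we have not tried to optimise. In the last row of Table~\ref{table}, they can differ by a factor $\log d$, like the bounds of \citet{ny} for minimisation. We have not treated players with different dimensions or different ratios $\mu_i/L_i$, nor the case where $\mu_{12}>0$ and $\tau>1$.

\appendix

\section{Basic properties of the class}\label{app:basic}
In all the appendices we divide $f$ by $\gamma$, so that $\gamma=1$. By eq.~\ref{eq:standing}, we then have
\[
\delta=\tau,\qquad \mu\le1,\qquad \mu_{12}\le1,\qquad \kappa-1\le L_{12}\le\kappa,\qquad \tau\le L_{12}.
\]
For $f\in\cG_d$ and all $u,w$, we claim that
\begin{gather}
\mu|u-w|^2\le\ip{v(u)-v(w)}{u-w}\le(\mu+\tau)|u-w|^2,\label{eq:mono}\\
\tfrac12|u-w|\le|v(u)-v(w)|\le3\kappa|u-w|.\label{eq:bilip}
\end{gather}
The Jacobian $A=\nabla v$ has a symmetric part with spectrum in $[\mu,\mu+\tau]$, and a skew-symmetric part $A_{\rm sk}$ with singular values in $[\mu_{12},L_{12}]$. This gives eq.~\ref{eq:mono} and the upper bound in eq.~\ref{eq:bilip}.

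If $\mu_{12}=0$, then $\mu=1$ and $\|A^{-1}\|\le1$. If $\tau\le1$, then $A$ is within $1/2$ of the normal matrix $(\mu+\tau/2)I+A_{\rm sk}$, whose singular values are at least $1$. In both cases $\|A^{-1}\|\le2$ everywhere. By Hadamard's theorem, a $C^1$ self-map of Euclidean space with uniformly bounded inverse Jacobian is a diffeomorphism. Hence $v$ has a $2$-Lipschitz inverse. This gives the remaining inequality, and a unique zero $w^*$, which is the saddle point.

\section{Proofs of the lower bounds}
\subsection{Proof of Lemma~\ref{lem:domino}}\label{app:domino}
We use two facts about averages over $\omega$ on the unit circle. If $F$ is a scalar or vector function that is holomorphic near the closed unit disc, the average of $\log|F(\omega)|$ is at least $\log|F(0)|$, by subharmonicity. If $|\vartheta|<1$, the average of $\log|1-\omega\vartheta|$ is $0$. We refer to both as \emph{phase averaging}. The norms and determinants below are bounded, so their logarithms have well-defined expectations.

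\paragraph{The state of the algorithm.}
Condition on the seed. If the answer to a product is determined by the earlier ones, we make an arbitrary new product instead, which only enlarges $V$. Thus each product increases $\dim V$ by one.

At a given time, let $W=UV$ and $k=N-\dim V$, and write $P_V$ for the orthogonal projection onto $V$. The algorithm knows $S=UP_V$. Given the past, the restriction of $U$ to $V^\perp$ is a Haar isometry onto $W^\perp$. This follows by induction: a Haar isometry, or its inverse, maps a fixed unit vector to a uniform one, and by invariance it is conditionally Haar between the orthogonal complements.

The next product therefore changes $S$ to $S+zu^*$, with unit vectors $u\in V^\perp$ and $z\in W^\perp$. For a product with $U$, the vector $u$ is determined by the past and $z$ is uniform. For a product with $U^*$, the vector $z$ is determined by the past and $u$ is uniform. Define
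\[
H=(I-\chi S)^{-1},\qquad \xi=P_{V^\perp}Hb,\qquad \Psi=\chi P_{V^\perp}H|_{W^\perp}:W^\perp\to V^\perp .
\]
The map $\Psi$ is a version of the characteristic function of a partial isometry \citep{nagy}. Initially, $\xi=b$ and $\Psi=\chi I$. If $p=Hz'$ with $z'\in W^\perp$, then $p=z'+\chi Sp$ is an orthogonal decomposition, so $|p|^2=|z'|^2+\chi^2|P_Vp|^2$. Hence $|P_{V^\perp}p|\le|z'|$, and $\|\Psi\|\le\chi<1$.

Let $\vartheta=u^*\Psi z$, so that $|\vartheta|<1$, and let $P$ be the projection onto $V^\perp\cap u^\perp$. The Sherman--Morrison formula gives $H^+=H+\chi Hzu^*H/(1-\vartheta)$ after the product. Thus
\begin{equation}\label{eq:update}
\xi^+=P\xi+\frac{u^*\xi}{1-\vartheta}\,P\Psi z,\qquad
\Psi^+=\Big(P\Psi+\frac{P\Psi z\,u^*\Psi}{1-\vartheta}\Big)\Big|_{W^\perp\cap z^\perp}.
\end{equation}

\paragraph{The determinant.}
Write $|\det\Psi|$ for the product of the singular values of $\Psi$. In orthonormal bases that start with $z$ and $u$, the matrix $\Psi-uz^*$ has first entry $\vartheta-1$, and the Schur complement of that entry is $\Psi^+$. Hence
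\[
|\det\Psi^+|=\frac{|\det(\Psi-uz^*)|}{|1-\vartheta|}.
\]
The law of the random vector, $u$ or $z$, is invariant under multiplication by a phase. This operation replaces $uz^*$ with $\omega uz^*$ and $\vartheta$ with $\bar\omega\vartheta$. By phase averaging, the conditional expectation of $\log|\det\Psi^+|$ is at least $\log|\det\Psi|$. At every step, therefore,
\begin{equation}\label{eq:det}
\EV\log|\det\Psi|\ge N\log\chi.
\end{equation}

\paragraph{One step for $\xi$.}
We claim that if $k\ge3$ and $\xi\ne0$, then
\begin{equation}\label{eq:onestep}
\EV\big[\log|\xi^+|\ \big|\ \text{past}\big]\ge\log|\xi|-\frac{1-\log|\det\Psi|}{k-2}.
\end{equation}
In this paragraph, expectations are conditional on the past. Since eq.~\ref{eq:update} is linear in $\xi$, we may assume that $|\xi|=1$. Write $\xi=\alpha u+\sigma e$, where $\sigma\ge0$ and $e$ is a unit vector in $V^\perp\cap u^\perp$. Then $|\alpha|^2+\sigma^2=1$. Let $P'$ be the projection onto $V^\perp\cap\{u,e\}^\perp$, and let $X=(1-\vartheta)\xi^+$. Phase averaging gives $\EV\log|\xi^+|=\EV\log|X|$. By eq.~\ref{eq:update},
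\[
|X|^2=|\sigma+\lambda|^2+|\alpha|^2|P'\Psi z|^2,\qquad \lambda=\alpha\,e^*\Psi z-\sigma\vartheta.
\]
Each of the substitutions $z\mapsto\omega z$ and $u\mapsto\bar\omega u$ multiplies $\lambda$ by $\omega$, and leaves $\sigma$ and $e$ unchanged. Hence $\EV\log|\sigma+\lambda|\ge\EV\log\sigma$.

For a product with $U^*$, the variable $\sigma^2$ has law $\mathrm{Beta}(k-1,1)$. So $\EV\log|X|^2\ge\EV\log\sigma^2=-1/(k-1)$, which implies eq.~\ref{eq:onestep}.

For a product with $U$, the quantities $\alpha,\sigma,e,P'$ are fixed. By concavity of the logarithm,
\[
\log|X|^2\ge\sigma^2\log\frac{|\sigma+\lambda|^2}{\sigma^2}+|\alpha|^2\log|P'\Psi z|^2,
\]
where a term with zero weight is omitted. The first term has nonnegative mean. The second is at least $\log|P'\Psi z|^2$, because $|P'\Psi z|\le1$. Let $s_1,\dots,s_{k-2}$ be the largest singular values of $P'\Psi$. By interlacing, and since $\|\Psi\|\le1$, their product is at least $|\det\Psi|$. Let $z_i$ be the coordinates of $z$ in a basis of right singular vectors, and let $Y=\sum_{i\le k-2}|z_i|^2$. Using concavity again,
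\[
\log|P'\Psi z|^2\ge\log Y+\sum_{i\le k-2}\frac{|z_i|^2}{Y}\log s_i^2 .
\]
Each weight $|z_i|^2/Y$ has mean $1/(k-2)$. The variable $Y$ has law $\mathrm{Beta}(k-2,2)$, so $\EV\log Y=-\frac1{k-2}-\frac1{k-1}$. Thus $\EV\log|X|^2\ge(2\log|\det\Psi|-2)/(k-2)$, which proves eq.~\ref{eq:onestep}.

\paragraph{End of the proof.}
Before each of the $j$ products, we have $k-2\ge N-j-1\ge1$. By eqs.~\ref{eq:det} and~\ref{eq:onestep} and induction, $\xi\ne0$ almost surely at each step, and at the end
\[
\EV\log|\xi|\ge-\frac{j}{N-j-1}\Big(1+N\log\frac1\chi\Big).
\]
Write $U=S+U'$ with $U'=UP_{V^\perp}$. Given all the answers, $\omega U'$ has the same law as $U'$ when $|\omega|=1$. The function $F(\omega)=P_{V^\perp}(I-\chi(S+\omega U'))^{-1}b$ is holomorphic for $|\omega|<1/\chi$. It satisfies $F(0)=\xi$ and $|F(1)|=\dist((I-\chi U)^{-1}b,V)$. One more phase averaging completes the proof. \qed

\subsection{The quadratic games, and proof of Proposition~\ref{prop:short}}\label{app:short}
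Let $N=\lfloor d/2\rfloor\ge10$. We give each player the space $\CC^N\cong\R^{2N}$, with inner product $\ip xy=\operatorname{Re}x^*y$, so that the transpose of $U$ is $U^*$. If $d$ is odd, we add the known scalar game $\frac\mu2(x_d^2-y_d^2)+2x_dy_d$. This respects eq.~\ref{eq:class} and gives the method no information, so we ignore these coordinates.

Fix a parameter $n\in[1,\kappa]$, and let $a=n/8$ and $\tau_0=\min\{\tau,1\}$. For $0<h\le\tau/2$ and $0\le\theta\le1$, define
\[
q_{h,\theta}(x,y)=\frac{\mu+h}2\big(|x|^2-|y|^2\big)+\ip{x}{\big((a+2)I-\theta aU\big)y}.
\]
We will use the following property.
\begin{equation}\label{eq:slack}
\text{Every symmetric matrix within operator distance $h$ of $\nabla^2q_{h,\theta}$ satisfies the bounds of eq.~\ref{eq:class}.}
\end{equation}
Indeed, each player's curvature then lies in $[\mu,\mu+2h]$. The singular values of the coupling are at most $2a+2+h$. This is at most $L_{12}$, because $2a+2\le\kappa/4+2\le(\kappa-1)/2\le L_{12}/2$ and $h\le L_{12}/2$. If $\tau\le1$, they are also at least $2-h\ge\mu_{12}$. Otherwise $\mu_{12}=0$, and there is nothing more to check.

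The \emph{reference game} is $q=q_{\tau/2,0}$, which does not depend on $U$. The \emph{domino} is $q_U=q_{\tau_0/2,1}$. Let $\nu=\mu+\tau_0/2\le3/2$, and define $\chi\in(0,1)$ and $\beta$ by
\[
\chi+\frac1\chi-2=\frac{\nu^2+4}{a(a+2)},\qquad \beta=\frac{\nu}{a+2-\chi a}\in(0,\tfrac34].
\]
The first equation is equivalent to $(a/\chi-a-2)(a+2-\chi a)=\nu^2$, that is, to $a/\chi=a+2+\nu\beta$. Hence $\chi\le a/(a+2)$. It also gives $\log(1/\chi)\le\chi^{-1/2}-\chi^{1/2}\le5/(2a)=20/n$.

Fix a unit vector $b$, and let $y_U=(I-\chi U)^{-1}b$ and $p_U=(\beta y_U,y_U)$. Then
\begin{align*}
\nabla_xq_U(p_U)&=(\nu\beta+a+2)y_U-aUy_U=(a/\chi)\,b,\\
\nabla_yq_U(p_U)&=(\beta(a+2)-\nu)y_U-\beta aU^*y_U=\beta a(\chi I-U^*)y_U=-\beta a\,U^*b.
\end{align*}
So $g_U=\nabla q_U(p_U)$ is determined by the single product $U^*b$. Moreover,
\begin{equation}\label{eq:sizes}
|y_U|\le\frac{a+2}2,\qquad |p_U|\le a+2,\qquad |g_U|\le2a+4.
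\end{equation}

Let $J=\lfloor(N-3)/4\rfloor$. Since $d\ge20$, we have $d/24\le J\le d/8$. If $1\le t\le J$ and $j=2t+1$, then $N-j-1\ge(N-1)/2\ge j$, and $jN/(N-j-1)\le3j\le9t$. By Lemma~\ref{lem:domino}, any algorithm that makes $2t+1$ products satisfies
\begin{equation}\label{eq:dist}
\EV\log\dist(y_U,V)\ge-1-180t/n.
\end{equation}

To prove Proposition~\ref{prop:short}, take $n=\min\{\kappa,d\}$ and $f(w)=q_U(w)-\ip{g_U}{w}/(a+2)$. This game is in $\cG_d$, and its saddle point $p_U/(a+2)$ has norm at most $1$. Given $U^*b$, a query at $(x,y)$ can be answered from $Uy$ and $U^*x$. After $t$ queries, the second block of $w_t$ lies in $V$. By eq.~\ref{eq:dist} and Jensen's inequality, $\EV|w_t-w^*|\ge e^{-1-180t/n}/(a+2)$, where the expectation includes $U$. Finally, $e(a+2)\le n$ because $n\ge10$. \qed

\subsection{One level of the construction}\label{app:level}
From now on, $n$ is as in Theorem~\ref{thm:lower}. If $\tau>d$, we replace $\tau$ with $d$. This shrinks the class and does not change $n$. Let $m=C_1d/n$, where $C_1\ge100$ is a sufficiently large universal constant. The definition of $n$ gives
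\begin{equation}\label{eq:m}
m\ge C_1\,n/\tau,\qquad m\ge C_1\log d.
\end{equation}
The three quantities in eq.~\ref{eq:sizes} are at most $d$. Let $c_U=e^{-3m}p_U$.

\begin{lemma}\label{lem:level}
For every unitary $U$, there are $C^\infty$ functions $\Gamma_U$ and $\Gamma_U^\circ$ with the following properties.
\begin{enumerate}
\item[(a)] $\Gamma_U$ satisfies eq.~\ref{eq:class}, and $\Gamma_U(w)=q(w)$ for $|w|\ge1$.
\item[(b)] $\Gamma_U(w)-q(w-c_U)$ is constant on the ball $|w-c_U|\le e^{-6m}$.
\item[(c)] $\Gamma_U=\Gamma^\circ_U$ outside the ball $|w-c_U|\le e^{-4m}$, which is contained in the unit ball.
\item[(d)] The value and gradient of $\Gamma^\circ_U$ at $(x,y)$ are determined by $x$, $y$, $Uy$, $U^*x$ and $U^*b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a $C^\infty$ function $\phi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $s\in\R$, let
\[
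\theta(s)=\phi(s/m),\qquad h(s)=\frac\tau2\Big(\frac{\tau_0}\tau\Big)^{\phi(s/m-1)},\qquad Q(s)=\nabla^2q_{h(s),\theta(s)}.
\]
Then $Q(s)=\nabla^2q$ for $s\le0$, and $Q(s)=\nabla^2q_U$ for $s\ge2m$. On $[0,m]$, only $\theta$ varies, $h=\tau/2$, and $\|Q'\|+\|Q''\|\le Ca/m$. On $[m,2m]$, only $h$ varies. Since $0\le\log(\tau/\tau_0)\le\log d\le m$, we have there $\|Q'\|+\|Q''\|\le Ch\log(d)/m$. By eq.~\ref{eq:m}, for $C_1$ large enough,
\[
\|Q'(s)\|+\|Q''(s)\|\le h(s)/3\qquad\text{for all }s.
\]
Now let $s(w)=s_0\pm\log|w|$ for a constant $s_0$. For $w\ne0$, the Hessian of $\frac12w^\top Q(s(w))w$ is
\[
Q+Q'w\,\nabla s^\top+\nabla s\,w^\top Q'+\tfrac12(w^\top Q''w)\nabla s\nabla s^\top+\tfrac12(w^\top Q'w)\nabla^2s .
\]
We have $|\nabla s|=1/|w|$ and $\|\nabla^2s\|=1/|w|^2$. So this Hessian is within $\frac52\|Q'\|+\frac12\|Q''\|\le h(s)$ of $Q(s)$. By eq.~\ref{eq:slack}, the function $\frac12w^\top Q(s(w))w$ satisfies eq.~\ref{eq:class}. It is quadratic near $0$, and hence smooth everywhere.

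\emph{Switching the domino on, and moving the saddle point.} Let $R=e^{-2m}$ and $\psi(t)=1-\phi(2t-1)$. Define
\[
\Gamma_U^\circ(w)=\tfrac12w^\top Q(-\log|w|)\,w-e^{-3m}\,\psi(|w|/R)\,\ip{g_U}{w}.
\]
This formula involves $U$ only through $\ip x{Uy}$ and $g_U$, which gives (d). The first term equals $q$ for $|w|\ge1$, and $q_U$ for $|w|\le R$. The second term vanishes for $|w|\ge R$. For $C_1$ large enough, its Hessian has norm at most
\[
Ce^{-3m}|g_U|/R\le Cde^{-m}\le\frac1{2d}\le\frac{\tau_0}2.
\]
So $\Gamma^\circ_U$ satisfies eq.~\ref{eq:class}, again by eq.~\ref{eq:slack}. For $|w|\le R/2$ we have $\psi=1$, and since $e^{-3m}g_U=\nabla q_U(c_U)$,
\[
\Gamma^\circ_U(w)=q_U(w-c_U)-q_U(c_U).
\]
The ball in (c) lies in this region, because $de^{-3m}+e^{-4m}<R/2$.

\emph{Switching the domino off.} With $u=w-c_U$, define
\[
\Gamma_U(w)=\Gamma^\circ_U(w)+\tfrac12u^\top Q(6m+\log|u|)\,u-q_U(u).
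\]
The added function is smooth, and vanishes for $|u|\ge e^{-4m}$. This gives (c). For $|u|\le e^{-4m}$, the function $\Gamma_U$ equals $\frac12u^\top Q(6m+\log|u|)u$ up to a constant. This satisfies eq.~\ref{eq:class}, and equals $q(u)$ for $|u|\le e^{-6m}$. Properties (a) and (b) follow.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:single}}\label{app:nest}
\paragraph{The game.}
Let $U_0,U_1,\dots$ be independent Haar unitary matrices, and let $r=e^{-6m}$. Define $c_0=0$ and $c_{k+1}=c_k+r^kc_{U_k}$. Let $\cB_k$ be the ball of centre $c_k$ and radius $r^k$, and let $\cD_k$ be the ball of centre $c_{k+1}$ and radius $r^ke^{-4m}$. By Lemma~\ref{lem:level}(c), $\cB_{k+1}\subset\cD_k\subset\cB_k$. Set
\[
f_0=q,\qquad f_{k+1}(w)=f_k(w)+r^{2k}\,(\Gamma_{U_k}-q)\Big(\frac{w-c_k}{r^k}\Big).
\]
We claim that $f_k$ satisfies eq.~\ref{eq:class}, and that $f_k(w)-q(w-c_k)$ is constant on $\cB_k$. Suppose that this holds for $k$. Then $f_{k+1}=f_k$ outside $\cB_k$. On $\cB_k$, the function $f_{k+1}$ equals $r^{2k}\Gamma_{U_k}((w-c_k)/r^k)$ up to a constant. Rescaling in this way preserves Hessians, so the claim for $k+1$ follows from Lemma~\ref{lem:level}(a,b). In particular, $f_K\in\cG_d$ for every $K$, and its saddle point is $c_K\in\cB_0$.

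\paragraph{Each level costs $J$ queries.}
Run a method on $f_K$. For $0\le k<K$, let $t_k$ be the index of the first query in $\cD_k$, with $t_k=\infty$ if there is none. Let $t_{-1}=1$. These times are nondecreasing. Let $\cH_k$ be the $\sigma$-field generated by the seed and $U_0,\dots,U_{k-1}$. For $k\ge1$, we have $f_K=f_k$ outside $\cD_{k-1}$. So for every $k\ge0$, the time $t_{k-1}$, the queries up to and including that time, and the answers before it are $\cH_k$-measurable. We claim that
\begin{equation}\label{eq:delay}
\Pr\big(t_k\ge t_{k-1}+J\ \big|\ \cH_k\big)\ge3/4.
\end{equation}
This is trivial when $t_{k-1}=\infty$. Otherwise, condition on $\cH_k$, and simulate the $J$ queries with indices $t_{k-1},\dots,t_{k-1}+J-1$ using the function
\[
f_k(w)+r^{2k}\,(\Gamma^\circ_{U_k}-q)\Big(\frac{w-c_k}{r^k}\Big).
\]
This function agrees with $f_K$ on the open complement of $\cD_k$. By Lemma~\ref{lem:level}(d), the simulation needs $2J+1$ products: $U_k^*b$, and then $U_ky$ and $U_k^*x$ for each rescaled query $(x,y)=(w-c_k)/r^k$. Each such $y$ belongs to the resulting subspace $V$.

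The variable $\log(d/\dist(y_{U_k},V))$ is nonnegative by eq.~\ref{eq:sizes}. By eq.~\ref{eq:dist}, its mean is at most $\log d+1+180J/n\le25d/n\le m/4$. By Markov's inequality, $\dist(y_{U_k},V)>e^{-m}$ with probability at least $3/4$. On this event, every simulated query satisfies $|y-e^{-3m}y_{U_k}|>e^{-4m}$, and so lies outside $\cD_k$. The simulated run then coincides with the true run, which proves eq.~\ref{eq:delay}.

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Take $K=\lceil2t/J\rceil$. The expected number of levels $k<K$ at which the event in eq.~\ref{eq:delay} fails is at most $K/4$. With probability at least $1/2$, it therefore holds at $K/2$ levels or more, and then $t_{K-1}\ge1+KJ/2>t$. In that case, none of $w_1,\dots,w_t$ lies in $\cD_{K-1}$. This ball is centred at $w^*=c_K$, and its radius is at least
\[
r^K\ge\exp\Big(-\frac{6C_1d}{n}\Big(\frac{48t}d+1\Big)\Big)\ge\exp\Big(-288\,C_1\frac{t+d}n\Big).
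\]
The bound on $\cE_t$ follows by averaging over the game. The factor $1/2$ is absorbed in the constant, since $d/n\ge1$. \qed

\paragraph{Proof of Corollary~\ref{cor:single}.}
The function $f_{k+1}-f_k$ is supported in $\cB_k$, and its Hessian has norm at most $6\kappa$. Hence $f_k$ and $\nabla f_k$ converge uniformly, and the limit $f_\infty$ is convex-concave with Lipschitz gradient. Away from $c_\infty=\lim c_k$, the sequence $f_k$ is locally eventually constant, so $f_\infty$ is smooth there and satisfies eq.~\ref{eq:class}. Also $\nabla f_\infty(c_\infty)=\lim\nabla f_k(c_k)=0$, and this zero is unique because eq.~\ref{eq:bilip} passes to the limit.

The proof of eq.~\ref{eq:delay} applies to $f_\infty$ for every $k$, and the event there belongs to $\cH_{k+1}$. By the strong law for bounded martingale differences, almost surely $t_k>kJ/2$ for all large $k$. For large $t$ and $k=\lceil2t/J\rceil$, we thus have $w_t\notin\cD_k$. Since $c_\infty\in\cB_{k+1}$, this gives $|w_t-c_\infty|\ge r^ke^{-4m}-r^{k+1}\ge r^{k+1}$. The lower limit is therefore at least $r^{2/J}\ge e^{-288C_1/n}$. \qed

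\section{Proofs of the upper bounds}
\subsection{Proof of Lemma~\ref{lem:flat}}\label{app:flat}
\paragraph{Second differences.}
Let $\Pi(u,w)=\ip{G(u)-G(w)}{u-w}$ and $\Delta_hG(w)=G(w+h)+G(w-h)-2G(w)$. Expanding the inner products shows that, for every vector $e$,
\[
\ip{\Delta_hG(w)}{e}=\tfrac12\Pi(w+h,w-h)+2\Pi(w+e,w)-\Pi(w+e,w+h)-\Pi(w+e,w-h).
\]
The right side is at most $2\tau|h|^2+2\tau|e|^2$. Maximising over $|e|=|h|$ gives
\begin{equation}\label{eq:zyg}
|\Delta_hG(w)|\le4\tau|h|.
\end{equation}

\paragraph{Translating an increment.}
Fix $w$, and let $E(z,s)=G(w+z+s)-G(w+z)-G(w+s)+G(w)$. With $p=w+(z+s)/2$, we have
\begin{align*}
E(z,s)&=\Delta_{(z+s)/2}G(p)-\Delta_{(z-s)/2}G(p),\\
E(z,2s)-2E(z,s)&=\Delta_sG(w+z+s)-\Delta_sG(w+s).
\end{align*}
By eq.~\ref{eq:zyg}, $|E(z,s)|\le4\tau(|z|+|s|)$ and $|E(z,s)|\le\frac12|E(z,2s)|+4\tau|s|$. Applying the second inequality $j$ times, and then the first, gives
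\begin{equation}\label{eq:translate}
|E(z,s)|\le4\tau\big(2^{-j}|z|+(j+1)|s|\big).
\end{equation}

\paragraph{Smoothing.}
Let $Z$ be a standard Gaussian vector, and let $\bar G(w)=\EV\,G(w+\varrho Z)$. For a unit vector $e$, write $Z=Z_\perp+\zeta e$ with $Z_\perp\perp e$. Gaussian integration by parts, the symmetry of $\zeta$, and $\EV(\zeta^2-1)=0$ give
\[
\partial_e^2\bar G(w)=\frac1{\varrho^2}\EV\big[(\zeta^2-1)G(w+\varrho Z)\big]=\frac1{2\varrho^2}\EV\big[(\zeta^2-1)\,\Delta_{\varrho\zeta e}G(w+\varrho Z_\perp)\big].
\]
By eq.~\ref{eq:zyg} and the Cauchy--Schwarz inequality, this vector has norm at most $2\sqrt2\,\tau/\varrho\le3\tau/\varrho$. By polarisation, the same bound holds for $\partial_e\partial_{e'}\bar G$ for all unit vectors $e,e'$. So on the ball, $\nabla\bar G$ stays within $3\tau$ of its value at the centre. Let $\bar B$ be the skew-symmetric part of that value. The symmetric part has norm at most $\tau$, because $\bar G$ inherits the hypothesis on $G$. For $w$ and $w+s$ in the ball, it follows that
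\[
|\bar G(w+s)-\bar G(w)-\bar Bs|\le4\tau|s|.
\]
The increments of $\bar G$ and $G$ from $w$ to $w+s$ differ by $\EV\,E(\varrho Z,s)$. We apply eq.~\ref{eq:translate} with $j=\lceil\log_2(D\varrho/|s|)\rceil$, and use $\EV|Z|\le D$. This gives
\[
|G(w+s)-G(w)-\bar Bs|\le4\tau|s|+4\tau(j+2)|s|\le\tau|s|\Big(16+4\log_2\frac{D\varrho}{|s|}\Big).
\]
Since $D\varrho/|s|\ge20$, the last factor is at most $12\log(D\varrho/|s|)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We first analyse one phase, with $m$ and $\ell$ as in Section~\ref{sec:upper}. Since $1/d\le\tau\le d/\log^2d$, we have
\[
m\ge\max\{3,\log d\},\qquad \tau m\ge1,\qquad 1000\le\ell\le2000\sqrt{d\tau}\le2000d,\qquad m\ell\le4000d.
\]

\paragraph{A linear model for the whole phase.}
By eq.~\ref{eq:mono}, Lemma~\ref{lem:flat} applies to $G(w)=v(w)-\mu w$. Let $\bar B$ be the matrix that it gives for the ball of centre $0$ and radius $D$. Let $F$ be $v$ or any of the maps $\Phi$. We claim that all $u,u'$ in this ball satisfy
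\begin{equation}\label{eq:model}
|F(u)-F(u')-\bar B(u-u')|\le\frac\ell8\,\lambda,\qquad \lambda=\max\Big\{|u-u'|,\frac{2^{-m}}\ell\Big\}.
\end{equation}
The function $t\mapsto t\log(D^2/t)$ is increasing on $(0,2D]$. So the left side is at most $\lambda\big(\frac98+12\tau\log(D^2/\lambda)\big)$. Moreover, $\log(D^2/\lambda)\le m+\log(8000d^3)\le7m$. The claim follows from $\frac98+84\tau m\le125\tau m=\ell/8$.

By eq.~\ref{eq:model}, each column $v(e_i)-v(0)$ is within $\ell/8$ of $\bar Be_i$. Taking skew-symmetric parts does not increase Frobenius distances. So after step 1,
\begin{equation}\label{eq:frob}
\|B-\bar B\|_F^2\le D\ell^2/64.
\end{equation}

\paragraph{The regularised problem.}
Suppose that a round of step 2 starts with $|z-w^*|\le R$, as the first round does. The map $\Phi$ is continuous and $\frac18$-strongly monotone, so it has a unique zero $\bar w$. Since $v(\bar w)=(z-\bar w)/8$, monotonicity of $v$ gives $\ip{z-\bar w}{\bar w-w^*}\ge0$. Hence $|z-\bar w|\le|z-w^*|\le R$. By eq.~\ref{eq:bilip},
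\begin{equation}\label{eq:prox}
|\bar w-w^*|\le2|v(\bar w)|\le R/4.
\end{equation}
We show by induction that $|w-\bar w|\le R$ and eq.~\ref{eq:frob} hold throughout the round.

\paragraph{The queries stay in the ball.}
Under these two hypotheses, $w$ and $\bar w$ have norm at most $3$. Applying eq.~\ref{eq:model} to them gives
\[
|\Phi(w)-B(w-\bar w)|\le\ell(\sqrt D+1)/8.
\]
As $B$ is skew-symmetric, $\|(\ell I+B)^{-1}\|\le1/\ell$ and $\|(\ell I+B)^{-1}B\|\le1$. Thus $|s|\le1+(\sqrt D+1)/8$, and $|w+s|\le D$. So eq.~\ref{eq:model} applies to $w$ and $w+s$.

\paragraph{Rejected steps.}
In a rejected step, $g\ne0$, and hence $s\ne0$. Since $R\ge2^{-m}$, eq.~\ref{eq:model} and the failed test give $|g-(\bar B-B)s|\le|g|/4$. With $\hat g=g/|g|$ and $\hat s=s/|s|$, we get
\[
\hat g^\top(\bar B-B)\hat s\ge\frac{3|g|}{4|s|}\ge\frac{3\ell}8.
\]
The matrix $\bar B-B$ is skew-symmetric, and $\|\hat g\hat s^\top-\hat s\hat g^\top\|_F^2\le2$. The updated matrix $B^+$ therefore satisfies
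\[
\|\bar B-B^+\|_F^2\le\|\bar B-B\|_F^2-\ell\,\hat g^\top(\bar B-B)\hat s+\frac{\ell^2}8\le\|\bar B-B\|_F^2-\frac{\ell^2}4.
\]
This preserves eq.~\ref{eq:frob}. It also shows that the whole phase has at most $D/16$ rejected steps.

\paragraph{Accepted steps.}
Let $\hat w=w+s$ and $w^+=w-\Phi(\hat w)/\ell$. The definition of $s$ gives $g=\Phi(\hat w)+\ell s$. Expanding the square, and then using strong monotonicity and the test, we get
\begin{align*}
|w^+-\bar w|^2&=|w-\bar w|^2-\frac2\ell\ip{\Phi(\hat w)}{\hat w-\bar w}+\frac{|g|^2}{\ell^2}-|s|^2\\
&\le|w-\bar w|^2-\frac1{4\ell}|\hat w-\bar w|^2-\frac34|s|^2+\frac{R^2}{4\ell^2}\\
&\le\Big(1-\frac1{8\ell}\Big)|w-\bar w|^2+\frac{R^2}{4\ell^2}.
\end{align*}
The last line uses $|w-\bar w|^2\le2|\hat w-\bar w|^2+2|s|^2$. Since $\ell\ge64$, this preserves $|w-\bar w|\le R$, which completes the induction. After $\lceil32\ell\rceil$ accepted steps,
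\[
|w-\bar w|^2\le(e^{-4}+2/\ell)R^2\le R^2/16.
\]
With eq.~\ref{eq:prox}, the round ends with $|w-w^*|\le R/2$, as the next round requires.

\paragraph{Proof of (i).}
A phase returns a point within $2^{-m}$ of $w^*$. It uses at most $D+1+2(m\lceil32\ell\rceil+D/16)\le Cd$ gradients. The class $\cG_d$ is invariant under $f\mapsto R^{-2}f(z+R\,\cdot)$, so phases can be repeated. We need $\lceil\log_2(1/\epsilon)/m\rceil$ of them, and $d/m\le\sqrt{d\tau}$.

\paragraph{Proof of (ii).}
Run $\lceil\log_2(1/\epsilon)\rceil$ rounds of step 2 with $B=0$ and $\ell=8\kappa\ge64$. By eq.~\ref{eq:bilip}, each $\Phi$ is $(\ell/2)$-Lipschitz, so every step is accepted. The analysis of the regularised problem and of accepted steps did not use eq.~\ref{eq:model}. Each round therefore halves $R$ with $O(\kappa)$ gradients.

\paragraph{Proof of (iii).}
Here $\mu=1$. Start from the ball of centre $0$ and radius $2$. At each step, query the centroid $w$ of the current body, stop if $v(w)=0$, and otherwise keep the points $u$ with $\ip{v(w)}{u-w}\le0$. A cut through the centroid of a convex body keeps at most a fraction $1-1/e$ of its volume \citep{grunbaum}. Let $\eta=\epsilon/(9\kappa^2)$. After $CD\log(2/\eta)$ steps, some point $u$ with $|u-w^*|\le\eta$ has been removed by some query $w$. By eqs.~\ref{eq:mono} and~\ref{eq:bilip},
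\[
|w-w^*|^2\le\ip{v(w)}{w-w^*}<\ip{v(w)}{u-w^*}\le3\kappa\eta\,|w-w^*|.
\]
So $|v(w)|\le9\kappa^2\eta=\epsilon$. By eq.~\ref{eq:mono}, the query with the smallest value of $|v|$ is within $\epsilon$ of $w^*$. \qed

\section{Proof of the iteration complexity bound}\label{app:complexity}
We prove Corollary~\ref{cor:main}. Since $\tau\le d/\log^2d$, the parameter $n$ of Theorem~\ref{thm:lower} equals $\kappa_d$. That theorem and Theorem~\ref{thm:upper}(i,ii) give $\log(1/\rho)=\Theta(1/\kappa_d)$. Theorem~\ref{thm:upper}(i,ii) also gives the upper bound on $T=T(\epsilon)$, counting the output as one more query.

For the lower bound, let $\Lambda=\log(1/\epsilon)\ge1$ and $n_0=\min\{\kappa,d\}$. If $T\le d/24$, then Proposition~\ref{prop:short} and $\epsilon\le n_0^{-2}$ give $180T/n_0\ge\Lambda-\log n_0\ge\Lambda/2$. In all cases, therefore,
\[
T\ge c\min\{d,\kappa\Lambda\}.
\]
If $\kappa\Lambda\le d$, this is the required bound. Otherwise $d\le CT$, and Theorem~\ref{thm:lower} gives $\kappa_d\Lambda\le C(T+d)\le CT$. Then
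\[
\min\big\{\kappa\Lambda,\ d+\sqrt{d\tau}\,\Lambda\big\}\le d+\kappa_d\Lambda\le CT.
\]
The lower bounds hold for randomised methods and the upper bounds are deterministic, so the result holds for both. \qed

\end{document}
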